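# Bias Reduction in Experience Replay via Geometric Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay for Least-Squares Temporal Difference (LSTD) learning can be written as a resampled $U$- or $V$-statistic whose units are segments of trajectories. Where the trajectories are cut has no effect on the full-data estimator, but it changes the replay estimator. We ask how they should be cut, and show that the discount factor $\gamma$ determines the answer. In tabular policy evaluation, the leading bias term vanishes on every Markov chain if and only if the segment lengths are geometric with mean $H=1/(1-\gamma)$. We compute the next term in closed form. If a batch is expected to visit each state at least $N$ times, this term is at most $H^3/(4N^2)$, whatever the number of states or the mixing time. Every fixed length leaves a term of order at least $H^2/N$ on some two-state chain. We also prove a finite-sample bound with the optimal dependence on $H$ and $N$. For a buffer of $n$ segments, geometric cutting lowers the batch size needed to match the full-data estimator from $n^{1/2}$ to $n^{1/4}$. The cancellation extends to the value of the policy under realizable linear features with an intercept.

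## 1 Introduction

Experience replay keeps past observations in a buffer and learns from random batches of them (Lin 1992). Han, Dai, and Zhu (2025) gave it a statistical form for policy evaluation. They solve the LSTD equations (Bradtke and Barto 1996) on each of $B$ batches of $k$ experiences, average the solutions, and study the variance of the resulting $U$- or $V$-statistic. An experience in their framework is a segment of a trajectory. Their Appendix B reduces long trajectories to segments of a fixed length, since cutting does not change the sums that define LSTD.

Cutting does change replay, because it decides which transitions enter a batch together. Each batch solution is biased, and averaging over more batches does not remove the bias. This raises a design question: *how should trajectories be cut into experiences?* One might expect the answer to depend on the mixing time of the unknown chain. We show that a single rule cancels the leading bias on all finite chains at once. The rule is to cut after each transition with probability $1-\gamma$, and no other distribution of lengths has this property. It does not look at the data or alter the LSTD equations.

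The closest earlier work concerns the bias of plug-in value estimates. Mannor et al. (2007) derived the leading bias with visit counts held fixed, which corresponds to segments of length one. Building on Singh and Sutton (1996), Grünewälder and Obermayer (2011) observed that randomness in the visit counts can offset this bias. They proved unbiasedness for acyclic processes and certain undiscounted ones, and showed that it fails under discounting. We find exactly when the two effects offset each other at leading order in the discounted problem, and we determine what remains.

Geometric lengths are familiar in two other roles. They can replace discounting in Monte Carlo estimation (Fox and Glynn 1989), whereas our estimator keeps its discount factor and never treats a cut as a termination. They also define the stationary bootstrap (Politis and Romano 1994), where the mean length is tuned to the dependence in the data. Bias is a known limit on averaging local estimators, and Zhang, Duchi, and Wainwright (2013) reduce it with a second, subsampled fit. Geometric cutting needs no second fit.

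Section 2 sets up the model. Section 3 states the main results and their applications, Section 4 illustrates them numerically, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

**Learning Target.** A fixed policy induces a Markov chain on $q$ states, with transition matrix $P$, known reward $r\in[0,1]^q$ and discount factor $\gamma\in(0,1)$. Write
$$H=\frac1{1-\gamma},\qquad G=(I-\gamma P)^{-1},\qquad V=Gr,$$
and let $G_x$ be column $x$ of $G$. The rows of $G$ sum to $H$, and $0\le G(y,x)\le G(x,x)\le H$. The temporal difference error of a transition is $\delta(x,y)=r(x)+\gamma V(y)-V(x)$.

**Segments.** A segment $Z=(s_0,\dots,s_L)$ is a path of the chain with $s_0\sim\rho$. Its length $L\ge1$ is independent of the states and has finite moments of all orders. We call the lengths *geometric* if $\mathbb P(L>j)=\gamma^j$ for all $j\ge0$. For features $\Phi$, put
$$g(Z)=\sum_{t<L}\Phi(s_t)[\Phi(s_t)-\gamma\Phi(s_{t+1})]^\top,\qquad f(Z)=\sum_{t<L}r(s_t)\Phi(s_t).$$
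The LSTD solution on $k$ segments is
$$h_k(Z_1,\dots,Z_k)=\Big[\sum_{i=1}^k g(Z_i)\Big]^{-1}\sum_{i=1}^k f(Z_i),$$
with $h_k=0$ if the matrix is singular. Until Theorem 6 the features are tabular, $\Phi(s)=e_s$. The target is then $\theta=V$, and $h_k\in[0,H]^q$. Let
$$\eta_x=\mathbb E\sum_{t<L}\mathbf 1\{s_t=x\},\qquad N=k\min_x\eta_x,$$
and assume that every $\eta_x$ is positive. Expressing errors in terms of $N$ compares length distributions at equal amounts of data.

**Experience Replay.** The buffer $\mathcal D_n=\{Z_1,\dots,Z_n\}$ is of one of two types:

- (I) The segments are i.i.d.
- (II) The segments are consecutive pieces, with i.i.d. lengths, of one stationary trajectory of an irreducible aperiodic chain. Here $\rho$ is the stationary distribution.

The estimator without replay is $\tilde\theta_n=h_n(\mathcal D_n)$. The replay estimators $\hat\theta_U$ and $\hat\theta_V$ average $h_k$ over $B$ independently drawn batches. Each batch consists of $k\le n$ segments sampled uniformly, without replacement for $\hat\theta_U$ and with replacement for $\hat\theta_V$.

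Let $\theta_k$ be the mean of $h_k$ on $k$ independent segments. For a buffer of type (I), $\mathbb E\hat\theta_U=\theta_k$ for every $n$ and $B$. We call $\theta_k-\theta$ the *replay bias*.

## 3 Main Results

### 3.1 Theoretical Guarantees

**Segments of Arbitrary Length.** For $j\ge1$, define
$$c_j(x)=\mathbb E\big[\delta(s_0,s_1)\mathbf 1\{s_j=x\}\mid s_0=x\big],\qquad 
\pi_j(x)=\frac1{\eta_x}\sum_{t\ge0}\mathbb P(s_t=x)\,\mathbb P(L>t+j).$$
Thus $\pi_j(x)$ is the chance that a segment containing a transition from $x$ also contains the transition $j$ steps later.

**Lemma 1.** *As $k\to\infty$, we have $\theta_k=\theta+b_1/k+b_2/k^2+O(k^{-5/2})$ for vectors $b_1,b_2$ that do not depend on $k$, and*
$$b_1(s)=\sum_x\frac{G(s,x)}{\eta_x}\sum_{j\ge1}\big(\gamma^j-\pi_j(x)\big)c_j(x).\tag{1}$$

Formula (1) displays two opposing effects. If a sampled transition from $x$ tends to lead back to $x$ after $j$ steps, the Bellman equation reuses its error with weight $\gamma^j$. If the segment lasts long enough to record the return, the batch gains another sample at $x$, which dilutes that error with weight $\pi_j(x)$.

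**Theorem 1 (Characterization of Geometric Segments).** *Fix $\gamma$ and the distribution of $L$. The following are equivalent.*

1. *$b_1=0$ for every finite chain, reward and initial distribution.*
2. *$b_1=0$ for every stationary, irreducible, aperiodic two-state chain and every reward.*
3. *The lengths are geometric.*

*Moreover, there is an absolute constant $c>0$ such that, for every $\gamma\ge1/2$ and every deterministic length $L$, some such two-state chain has $\|b_1\|_\infty/k\ge cH^2/N$.*

In particular, neither $L\approx H$ nor a very large $L$ can substitute for geometric lengths.

**Segments of Geometric Length.** Algorithm 1 gives the resulting procedure.

> **Algorithm 1: Replay with Geometric Segments**
>
> 1. **Input:** a trajectory, discount factor $\gamma$, replay ratio $B$, batch size $k$.
> 2. After each transition, cut the trajectory independently with probability $1-\gamma$. Store the complete segments.
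> 3. Draw $B$ batches of $k$ segments, without or with replacement.
> 4. Compute $h_k$ on each batch, using the discount $\gamma$ on every transition.
> 5. **Output:** the average $\hat\theta_U$ or $\hat\theta_V$.

In general, $b_2$ involves third and fourth derivatives of the matrix inverse. For geometric lengths, a further cancellation leaves a single covariance at each state. Define
$$\varphi_x(y)=(1-\gamma)\sum_zG(y,z)\,G(z,x)^2.$$

**Theorem 2 (Second-Order Bias).** *For geometric lengths,*
$$b_2(s)=\gamma^2\sum_x\frac{G(s,x)}{\eta_x^2}\,\mathrm{Cov}_{y\sim P(x,\cdot)}\big(V(y),\varphi_x(y)\big),\tag{2}$$
*and consequently*
$$\frac{\|b_2\|_\infty}{k^2}\le\frac{H^3}{4N^2}.$$
*For every $\gamma\ge1/2$, some two-state chain has $\|b_2\|_\infty/k^2\ge H^3/(54N^2)$.*

*The order $k^{-2}$ cannot be improved by letting the length distribution depend on $k$. If each moment of $L$ stays bounded in $k$, then the replay bias fails to be $o(k^{-2})$ on some fixed chain with at most three states.*

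The same rate holds without a limit in $k$. Let $d$ be the largest number of nonzero entries in a row of $P$.

**Theorem 3 (Finite-Sample Bias).** *There is an absolute constant $C$ such that, for geometric lengths and every $k\ge1$,*
$$\|\theta_k-\theta\|_\infty\le C\,(d+\log q)^2\,\frac{H^3}{N^2}.$$

The bound needs no mixing assumption and no lower bound on the positive transition probabilities. By Theorem 2, its dependence on $H$ and $N$ is sharp.

### 3.2 Applications to Policy Evaluation

**Choice of Batch Size.** Han, Dai, and Zhu (2025) work under the condition $n/(Bk)\to0$, which makes the resampling noise negligible. The bias then decides how small the batches can be.

**Corollary 4.** *Let the buffer be of type (I) or (II), with $k\to\infty$ and $n/(Bk)\to0$. For $\hat\theta\in\{\hat\theta_U,\hat\theta_V\}$,*
$$\hat\theta=\tilde\theta_n+\frac{b_1}k+\frac{b_2}{k^2}+o_{\mathbb P}\big(k^{-2}+n^{-1/2}\big).\tag{3}$$
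*If $b_1\ne0$, then $\sqrt n(\hat\theta-\tilde\theta_n)\to0$ in probability if and only if $k/n^{1/2}\to\infty$. For geometric lengths, $k/n^{1/4}\to\infty$ is sufficient, and it is necessary whenever $b_2\neq0$.*

**Effect on Variance.** The bias also governs the variance. Fix $c\in\mathbb R^q$ and a buffer of type (I). Let $\sigma_c^2$ be the asymptotic variance of $\sqrt n\,c^\top\tilde\theta_n$. For fixed $k$ and $B=\infty$, the corresponding variance for $\hat\theta_U$ is $k^2\zeta_{1,k}$, where $\zeta_{1,k}=\mathrm{Var}(\mathbb E[c^\top h_k\mid Z_1])$ (Hoeffding 1948). Put $w_x=G_x/\eta_x$. For small $\tau$, define the transition matrix
$$P_\tau(x,y)=P(x,y)\big[1+\tau\,c^\top w_x\,\delta(x,y)\big].$$

**Corollary 5.** *With $\rho$, $r$ and the length distribution held fixed,*
$$k^2\zeta_{1,k}=\sigma_c^2+\frac2k\,\frac{d}{d\tau}c^\top b_1(P_\tau)\Big|_{\tau=0}+O(k^{-3/2}).$$
*For geometric lengths, the term of order $1/k$ is zero.*

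Expansions of this kind are standard for bagging (Chen and Hall 2003; Buja and Stuetzle 2006). Here the expansion shows that any variance reduction at relative order $1/k$ comes from the slope of the bias. That slope can have either sign, as Section 4 shows.

**Linear Features.** Now allow a general state space and features $\Phi(s)\in\mathbb R^q$. Assume that $\mathbb Eg(Z)$ is invertible and that $\sum_{t\le L}(\|\Phi(s_t)\|+|r(s_t)|)$ has all moments finite. Since LSTD need not have a mean, we also set $h_k=0$ when its norm exceeds a fixed constant larger than $\|\theta\|$.

**Theorem 6 (Value of the Policy).** *Suppose that $V=\Phi^\top\theta$, that the span of the features contains the constants, and that the lengths are geometric. With $\bar\Phi=\mathbb E\Phi(s_0)$,*
$$\bar\Phi^\top\theta_k=\mathbb EV(s_0)+O(k^{-2}).$$
*For buffers of type (I), $\sqrt n\,\bar\Phi^\top(\hat\theta-\tilde\theta_n)\to0$ in probability whenever $k/n^{1/4}\to\infty$ and $n/(Bk)\to0$.*

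**Continuous-Time RL.** The first-order PDE-based method of Zhu (2024) replaces $\Phi(s')-\Phi(s)$ by its second-order Taylor polynomial. For polynomial features of degree at most two, this replacement is exact. The method is then LSTD with $\gamma=1/(1+\beta\Delta t)$ and a rescaled reward, where $\beta$ is the discount rate and $\Delta t$ the time step. Theorem 6 therefore covers stable, nondegenerate linear diffusions with Gaussian initial states and quadratic rewards, using the full quadratic basis. The cut probability is $\beta\Delta t/(1+\beta\Delta t)$.

## 4 Numerical Illustration

Take states $\{0,1\}$, reward $r(s)=s$, uniform $\rho$, and switching probability $(1-\lambda)/2$ with $\lambda\in(0,1)$. Then $\pi_j=\mathbb E(L-j)_+/\mathbb EL$ at both states. Appendices A.2 and A.3 evaluate (1) and (2) as
$$\frac{b_1(1)}k=\frac{\gamma(1-\lambda^2)}{4(1-\gamma\lambda)^2N}\sum_{j\ge1}(\gamma^j-\pi_j)\lambda^{j-1}\tag{4}$$
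and, for geometric lengths,
$$\frac{b_2(1)}{k^2}=\frac{\gamma^2(1-\lambda^2)}{4(1-\gamma\lambda)^4N^2}.\tag{5}$$

| | $L=1$ | $L=158$ | $L=1000$ | Geometric |
|---|---|---|---|---|
| $\lambda=0.99$ | $619/N$ | $1.3/N$ | $-501/N$ | $3.1\times10^4/N^2$ |
| $\lambda=0.999$ | $369/N$ | $64/N$ | $-1137/N$ | $3.4\times10^4/N^2$ |

*Table 1: Leading term of the replay bias at state 1 for $\gamma=0.99$, computed from (4) and (5).*

Short segments overestimate this value, and long segments underestimate it. A fixed length can be tuned to one chain, as $L=158$ is in the first row, but the tuning does not carry over to the second row.

For the variance, take $L=1$ and $c=e_1-e_0$. Then $P_\tau$ stays in this family and increases $\lambda$. By (4) and symmetry, $c^\top b_1$ is a positive multiple of $(1-\lambda^2)/(1-\gamma\lambda)^3$. Corollary 5 shows that, for large $k$, replay raises the variance when $\lambda$ is near $0$ and lowers it when $\lambda$ is near $1$.

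## 5 Conclusion

The way trajectories are divided into experiences determines the order of the replay bias. Geometric lengths matched to the discount factor are the only lengths that remove the leading term on every chain, and they lower the required batch size from $n^{1/2}$ to $n^{1/4}$. Our results for the whole value function are tabular, while for general features they concern the value at the initial distribution. The dimension-free coefficient in Theorem 2 suggests that the factor $(d+\log q)^2$ in Theorem 3 may be removable, which we have not proved. Cutting rules for off-policy data and for the second-order PDE-based method also remain open.

## Appendix

## A Proofs of Main Results

### A.1 Proof of Lemma 1

Write $Y=(g(Z),f(Z))$ and $X=Y-\mathbb EY$, and let $X'$ be an independent copy of $X$. We have $h_k=\Theta(\bar Y)$, where $\bar Y$ is the batch mean and $\Theta$ is bounded everywhere and smooth near $\mathbb EY$. Hence $\Theta(\mathbb EY+z)$ differs from its Taylor polynomial of degree four by $O(\|z\|^5)$, uniformly over all $z$. Since $\mathbb E\|\bar X\|^5=O(k^{-5/2})$, taking expectations gives the expansion, with
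$$b_1=\tfrac12\mathbb ED^2\Theta[X,X],\qquad b_2=\tfrac16\mathbb ED^3\Theta[X,X,X]+\tfrac18\mathbb ED^4\Theta[X,X,X',X'].\tag{6}$$
The remainder is uniform over distributions with bounded fifth moments whose means lie in a compact set of smooth points of $\Theta$. This argument also applies in the setting of Theorem 6.

For tabular features, define
$$\xi_t=\gamma\big(e_{s_{t+1}}-P(s_t,\cdot)^\top\big),\qquad m=\sum_{t<L}e_{s_t},\qquad M=\sum_{t<L}e_{s_t}\xi_t^\top.$$
The $\xi_t$ are martingale differences, $\xi_t^\top V=\delta(s_t,s_{t+1})$, and $\mathbb E(m,M)=(\eta,0)$. Also $g=\mathrm{diag}(m)(I-\gamma P)-M$ and $f-gV=MV$. Since $Y$ is linear in $(m,M)$, we may compute (6) in these coordinates. In them, $\Theta-V$ equals
$$\Psi(m,M)=G\,[\mathrm{diag}(m)-MG]^{-1}MV=G(I+T)^{-1}u,\tag{7}$$
where
$$T=\mathrm{diag}(\eta)^{-1}[\mathrm{diag}(m-\eta)-MG],\qquad u=\mathrm{diag}(\eta)^{-1}MV.$$
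Both $T$ and $u$ are linear in $(m-\eta,M)$. Therefore $b_1=-G\,\mathbb E[Tu]$, with the expectation taken for one segment.

In $\mathbb E[m_xu_x]$, a visit at time $t'$ and an error at time $t$ contribute only if $t'>t$. Thus
$$\mathbb E[(m_x-\eta_x)u_x]=\sum_{j\ge1}\pi_j(x)c_j(x).$$
In $\mathbb E(MGu)_x$, only equal times contribute, by orthogonality of the $\xi_t$. Thus
$$\mathbb E(MGu)_x=\mathbb E[\gamma G(s_1,x)\delta(s_0,s_1)\mid s_0=x]=\sum_{j\ge1}\gamma^jc_j(x).$$
Substituting these two identities proves (1). ∎

### A.2 Proof of Theorem 1

For geometric lengths, $\mathbb P(L>t+j)=\gamma^j\,\mathbb P(L>t)$. Hence $\pi_j(x)=\gamma^j$, and statement 3 implies statement 1. Statement 1 clearly implies statement 2.

For the chain of Section 4, write $\bar x=1-x$ and $\omega=1/(1-\gamma\lambda)$. Then
$$G(x,x)=\frac{H+\omega}2,\qquad G(\bar x,x)=\frac{H-\omega}2,\qquad V(1)-V(0)=\omega.$$
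For any two functions $v,v'$,
$$\mathrm{Cov}_{P(x,\cdot)}(v,v')=\frac{1-\lambda^2}4\,[v(x)-v(\bar x)]\,[v'(x)-v'(\bar x)].\tag{8}$$
Since $c_j(x)=\gamma\,\mathrm{Cov}_{P(x,\cdot)}(V,P^{j-1}e_x)$, we obtain $c_j(1)=-c_j(0)=\gamma(1-\lambda^2)\omega\lambda^{j-1}/4$. This proves (4).

Under statement 2, the power series in (4) vanishes on $(0,1)$. Hence $\mathbb E(L-j)_+=\gamma^j\,\mathbb EL$ for all $j\ge0$. Taking differences gives $\mathbb P(L>j)=\gamma^j(1-\gamma)\mathbb EL$. The case $j=0$ gives $\mathbb EL=H$, so statement 3 holds.

Now let $L$ be deterministic and $\gamma\ge1/2$. Take $\lambda=\gamma^a$ with $a\in[1,2]$, so that $\omega\ge H/3$. Let $W$ satisfy $\mathbb P(W=j)=(1-\lambda)\lambda^{j-1}$ for $j\ge1$. By (4),
$$\frac{|b_1(1)|}k\ge\frac{H^2}{72N}\,|F(a)|,\qquad F(a)=\mathbb E\big[\gamma^W-(1-W/L)_+\big].$$
It suffices to bound $\sup_{a\in[1,2]}|F(a)|$ away from zero, uniformly in $(\gamma,L)$. Suppose it tends to zero along a sequence. After passing to a subsequence, there are two cases.

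If $\gamma\to\gamma_0<1$ and $L\to L_0\in\mathbb N\cup\{\infty\}$, uniqueness of power series gives $\gamma_0^j=(1-j/L_0)_+$ for all $j\geq1$. This is impossible.

If $\gamma\to1$ and $L/H\to\ell\in[0,\infty]$, then $W/H$ converges in distribution to an exponential variable of rate $a$. Hence
$$\int_0^\infty e^{-at}\big[e^{-t}-(1-t/\ell)_+\big]\,dt=0\qquad\text{for all }a\in[1,2],$$
where $(1-t/\ell)_+$ means $0$ for $\ell=0$ and $1$ for $\ell=\infty$. This contradicts uniqueness of Laplace transforms. ∎

### A.3 Proof of Theorem 2

We decompose a segment into martingale increments and evaluate $\Psi$ exactly along pairs of them.

Generate the segment by revealing $s_0$ and then, alternately, the next state $s_{t+1}$ and the coin $\chi_t=\mathbf 1\{L>t+1\}$. Each coin that is tossed is Bernoulli$(\gamma)$ given the past. Telescoping gives
$$(I-\gamma P)^\top m=e_{s_0}+\sum_{t<L}\big[\xi_t+(\chi_t-\gamma)e_{s_{t+1}}\big],$$
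and taking expectations gives $(I-\gamma P)^\top\eta=\rho$. Define the directions
$$J(x,\xi)=(G^\top\xi,\;e_x\xi^\top),\qquad K(\kappa)=(G^\top\kappa,\;0).$$
Then
$$X=(m-\eta,M)=K(e_{s_0}-\rho)+\sum_{t<L}\Big[J(s_t,\xi_t)+K\big((\chi_t-\gamma)e_{s_{t+1}}\big)\Big].\tag{9}$$
Call these increments $X_1,X_2,\dots$ in the order revealed, and set them to zero after the segment ends. They are bounded martingale differences, and at most $2L+1$ are nonzero. All sums below therefore converge absolutely in expectation.

**Lemma 2.** *Write $\Psi_0(E)=\Psi((\eta,0)+E)$. For states $x,y$ and small vectors $\xi,\xi',\kappa$, put*
$$\delta=\xi^\top V,\qquad\delta'=\xi'^\top V,\qquad a=\xi^\top w_y,\qquad a'=\xi'^\top w_x.$$
*Then*
$$\Psi_0\big(J(x,\xi)+K(\kappa)\big)=\frac{w_x\delta}{1+\kappa^\top w_x},\tag{10}$$
$$\Psi_0\big(J(x,\xi)+J(y,\xi')\big)=w_x\delta+w_y\delta'+(w_x-w_y)\frac{a\delta'-a'\delta}{1+a+a'}.\tag{11}$$

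*Proof.* By (7), $\Psi=Gz$, where $[\mathrm{diag}(m)-MG]z=MV$.

For (10), try $z=z_1e_x/\eta_x$. We have $m_x=\eta_x+\xi^\top G_x+\kappa^\top G_x$, and the term $\xi^\top G_x$ cancels against $MG$. The system reduces to $(1+\kappa^\top w_x)z_1=\delta$.

For (11), try $z=z_1e_x/\eta_x+z_2e_y/\eta_y$. After the same cancellation, it suffices to solve
$$(1+a')z_1-az_2=\delta,\qquad(1+a)z_2-a'z_1=\delta'.$$
This also covers $x=y$, where the sum of the two equations is the one required. The solution has $z_1+z_2=\delta+\delta'$ and $z_1=\delta+(a\delta'-a'\delta)/(1+a+a')$. ∎

For directions $E,F$, let $[E,F]_{ij}$ be the coefficient of $\alpha^i\beta^j$ in $\Psi_0(\alpha E+\beta F)$. Insert (9) into (6). In the cubic term, a product has mean zero if its latest increment appears only once. Products of three equal increments vanish as well, because (10) shows that $\Psi_0$ is linear along each $J$ and zero along each $K$. In the quartic term, orthogonality leaves only equal increments within each copy. Hence
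$$b_2=\sum_{i<j}\mathbb E[X_i,X_j]_{12}+\frac12\sum_{i,j}\mathbb E[X_i,X_j']_{22}.\tag{12}$$

*Pairs of transitions.* Put $Q=(w_x-w_y)(a\delta'-a'\delta)$. By (11),
$$[J,J']_{12}=-a'Q,\qquad[J,J']_{22}=2aa'Q.$$
Let $\mathbb E_{x,y}$ average over independent transitions out of $x$ and $y$. These pairs contribute
$$\sum_{x,y}\eta_x\eta_y\,\mathbb E_{x,y}[aa'Q]$$
to the second term of (12).

For the first term, condition on a transition $x\to s'$. The expected number of later transitions out of $y$ is
$$\gamma G(s',y)=\gamma(PG)(x,y)+\eta_ya,$$
and each has conditional distribution $P(y,\cdot)$. The constant $\gamma(PG)(x,y)$ contributes nothing, since $a'Q$ is linear in the centered vector $\xi$. The remaining contribution is
$$-\sum_{x,y}\eta_x\eta_y\,\mathbb E_{x,y}[aa'Q].$$
The two contributions cancel exactly.

*Pairs involving a coin or the initial state.* Expression (10) is linear in $J$ and vanishes when $J=0$. The only remaining terms in (12) therefore pair a transition with a later coin, and
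$$[J(x,\xi),K(\kappa)]_{12}=w_x\,\delta\,(\kappa^\top w_x)^2.$$
After $x\to s'$, the expected number of coins tossed on arrival at $z$ is $G(s',z)$. Each has variance $\gamma(1-\gamma)$. Thus
$$b_2=\sum_x\eta_xw_x\,\mathbb E_{s'\sim P(x,\cdot)}\Big[\delta(x,s')\,\gamma(1-\gamma)\sum_zG(s',z)\frac{G(z,x)^2}{\eta_x^2}\Big].$$
Since $\delta(x,s')=\gamma[V(s')-(PV)(x)]$, this is (2).

To bound (2), we use a form of the total variance inequality of Azar, Munos, and Kappen (2013). Write $\sigma_x^2(v)=\gamma^2\,\mathrm{Var}_{P(x,\cdot)}(v)$. Products and absolute values of vectors are taken entrywise.

**Lemma 3.** *If $v=Gz$, then $G\sigma^2(v)\le2\|G|z|\|_\infty^2$ entrywise. If also $0\le z\le A$, then $G\sigma^2(v)\le(AH)^2/4$.*

*Proof.* Since $\gamma Pv=v-z$, we have $\sigma^2(v)\le\gamma Pv^2-v^2+2zv$. Apply $G$ and use $\|v\|_\infty\le\|G|z|\|_\infty$ to get the first claim. For the second, write $z(x)+\gamma v(y)=(1-\gamma)Hz(x)+\gamma v(y)$. Convexity of the square gives $\sigma^2(v)+v^2\le Hz^2+\gamma Pv^2$. Hence $G\sigma^2(v)\le AHv-v^2\le(AH)^2/4$. ∎

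Lemma 3 and the Cauchy–Schwarz inequality give $\sum_xG(s,x)\sigma_x(V)\le H^{3/2}/2$. Applying the lemma to $\varphi_x$, with $A=G(x,x)^2/H$, gives
$$G(x,x)\,\sigma_x^2(\varphi_x)\le G(x,x)^4/4,$$
so $\sigma_x(\varphi_x)\le H^{3/2}/2$. Therefore
$$|b_2(s)|\le\sum_x\frac{G(s,x)}{\eta_x^2}\sigma_x(V)\sigma_x(\varphi_x)\le\frac{H^3}{4\min_x\eta_x^2}.$$

For the two-state chain, $G(x,x)^2-G(\bar x,x)^2=H\omega$, so $\varphi_x(x)-\varphi_x(\bar x)=\omega^2$. Together with (8), this proves (5). At $\lambda=\gamma\ge1/2$, expression (5) equals $\gamma^2H^3/[4(1+\gamma)^3N^2]$, which is at least $H^3/(54N^2)$.

Finally, let the length distribution depend on $k$, with each moment bounded, and suppose that the bias is $o(k^{-2})$ on every chain with at most three states. Let $b_1^{(k)},b_2^{(k)}$ be the coefficients at state $1$ of the two-state chain. They are bounded in $k$. By the uniformity in Appendix A.1,
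$$kb_1^{(k)}+b_2^{(k)}\to0,\tag{13}$$
so $b_1^{(k)}=O(1/k)$.

Add an isolated absorbing state with initial probability $1/2$. The number of segments in the original component is then $S\sim\mathrm{Bin}(k,1/2)$. Outside an event of exponentially small probability, $k/4\le S<k$, and on that range
$$\mathbb ES^{-1}=2/k+O(k^{-2}),\qquad \mathbb ES^{-2}=4/k^2+O(k^{-3}).$$
Conditioning on $S$ gives $2kb_1^{(k)}+4b_2^{(k)}\to0$. With (13), this forces $b_2^{(k)}\to0$.

Along a subsequence, the length distributions converge together with all their moments. By (6), the limit has $b_1(1)=b_2(1)=0$ for every $\lambda\in(0,1)$. It is geometric by Appendix A.2, which contradicts (5). ∎

### A.4 Proof of Theorem 3

Put $\varepsilon=H/N$ and $\bar d=d+\log q$. We may assume $\bar d\varepsilon\le1$, since the bias is at most $H$. In this proof, $m,M,T,u$ denote averages over the $k$ segments, and $C$ denotes absolute constants.

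For $z\in\mathbb R^q$, and for functions $v$ on the support of $P(x,\cdot)$, define the norms
$$\|z\|_G=\|G|z|\|_\infty,\qquad\|v\|_{(x)}=\sqrt H\,\sigma_x(v)+\max_{y:P(x,y)>0}|v(y)|.$$
Let
$$\Lambda=\max_x\max\Big\{\Big|\frac{m_x}{\eta_x}-1\Big|,\ \frac H{\eta_x}\sup_{\|v\|_{(x)}\le1}|(Mv)_x|\Big\}.$$

**Lemma 4.** *If $\bar d\varepsilon\le1$, then $\mathbb E\Lambda^4\le C(\bar d\varepsilon)^2$.*

*Proof.* Fix $x$ and put $\mu=k\eta_x/H\ge1/\varepsilon$. Given that a segment has a transition out of $x$, the number of such transitions is geometric with mean $G(x,x)\le H$. If $R$ is the number of these transitions divided by $H$, it follows that $\mathbb ER^j\le j!\,\mathbb ER$ for $j\geq1$. Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10) then gives, with probability at least $1-2e^{-\tau}$,
$$|km_x/H-\mu|\le2\sqrt{\mu\tau}+\tau.\tag{14}$$

For fixed $v$ with $\|v\|_{(x)}\le1$, the sum $k(Mv)_x$ is a martingale with increments bounded by $2$ and predictable variation at most $km_x/H$. Freedman's (1975) inequality bounds by $2e^{-\tau}$ the probability that such a martingale exceeds $\sqrt{2A\tau}+4\tau/3$ in absolute value while its predictable variation is at most $A$. Take $A=(\sqrt\mu+\sqrt\tau)^2$. Then (14) and $|k(Mv)_x|>3(\sqrt{\mu\tau}+\tau)$ hold together with probability at most $2e^{-\tau}$.

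The unit ball of $\|\cdot\|_{(x)}$ has a $1/2$-net of size at most $5^d$, and the supremum of a linear functional's absolute value is at most twice its maximum on the net. A union bound gives
$$\mathbb P\big(\Lambda>6(\sqrt{\varepsilon\tau}+\varepsilon\tau)\big)\le4q\,5^de^{-\tau}.$$
Integrating this tail proves the lemma. ∎

For $v=Gz$, the definition of $\Lambda$ gives
$$\frac{|(Mv)_x|}{\eta_x}\le\Lambda\Big(\frac{\sigma_x(v)}{\sqrt H}+\frac{\|v\|_\infty}H\Big).$$
By Lemma 3, $G\sigma(v)\le\sqrt{2H}\,\|z\|_G$. Hence $\|\mathrm{diag}(\eta)^{-1}MGz\|_G\le3\Lambda\|z\|_G$. Since $\|r\|_G\le H$, we obtain
$$\|Tz\|_G\le4\Lambda\|z\|_G,\qquad\|u\|_G\le3\Lambda H.\tag{15}$$
It follows that
$$\|h_k-V-G(u-Tu+T^2u)\|_\infty\le CH\Lambda^4.\tag{16}$$
Indeed, for $\Lambda\le1/8$ this is the Neumann series in (7). For $\Lambda>1/8$ it follows from (15) and $\|h_k-V\|_\infty\le H$.

We have $\mathbb Eu=0$, and $G\,\mathbb E[Tu]=-b_1/k=0$ by Theorem 1. Since $T$ and $u$ are averages of $k$ i.i.d. centered terms, $\mathbb E[T^2u]$ is exactly $k^{-2}$ times a vector that does not depend on $k$. We evaluate it at the batch size
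$$k_0=\Big\lceil\frac{\bar dH}{\min_x\eta_x}\Big\rceil\le2k\bar d\varepsilon.$$
Lemma 4 applies at $k_0$, and there (15) gives $\|G\,\mathbb E[T^2u]\|_\infty\le CH$. At batch size $k$, the same quantity is therefore at most $CH(k_0/k)^2\le CH(\bar d\varepsilon)^2$. Taking expectations in (16) and using Lemma 4 gives $\|\theta_k-\theta\|_\infty\le CH(\bar d\varepsilon)^2$. ∎

### A.5 Proof of Corollary 4

Every empirical moment of $Y_1,\dots,Y_n$ is within $O_{\mathbb P}(n^{-1/2})$ of its expectation. For type (I), this is Chebyshev's inequality. For type (II), segment $j$ starts at least $j-i-1$ steps after segment $i$ ends. Covariances thus decay geometrically in $j-i$, and Chebyshev's inequality applies again.

Condition on the buffer and sample with replacement. The uniform expansion in Appendix A.1, applied to the empirical distribution, gives
$$\mathbb E[h_k\mid\mathcal D_n]=\tilde\theta_n+\hat b_1/k+\hat b_2/k^2+O_{\mathbb P}(k^{-5/2}),$$
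where $\hat b_i=b_i+O_{\mathbb P}(n^{-1/2})$ by (6).

Without replacement, the absolute moments of each coordinate of the centered batch mean are no larger (Hoeffding 1963, Theorem 4). The Taylor remainder therefore obeys the same bound. Each moment of order at most four is an average of products involving at most four draws. With replacement, these draws collide with probability $O(1/n)$, and by Hölder's inequality collisions contribute $O_{\mathbb P}(1/n)$. Given no collision, the draws are a sample without replacement. So the same expansion holds with an extra error $O_{\mathbb P}(1/n)$.

In both cases, $\mathrm{Var}(h_k\mid\mathcal D_n)=O_{\mathbb P}(1/k)$. The average of $B$ batches thus differs from its conditional mean by $O_{\mathbb P}((Bk)^{-1/2})=o_{\mathbb P}(n^{-1/2})$. This proves (3), and the thresholds follow. ∎

### A.6 Proof of Corollary 5

Replace $\Theta$ by $c^\top\Theta$. By (7), its linear term is
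$$\psi(Z)=\sum_{t<L}c^\top w_{s_t}\,\delta(s_t,s_{t+1}),$$
so $\sigma_c^2=\mathbb E\psi^2$. Expand $\Theta(\bar Y)$ to degree three. The remainder $R$ is symmetric in the segments, so $k\,\mathrm{Var}(\mathbb E[R\mid Z_1])\le\mathrm{Var}(R)=O(k^{-4})$. Up to an additive constant and an $L^2$ error $O(k^{-3/2})$,
$$k\,\mathbb E[c^\top h_k\mid Z_1=Z]=\psi(Z)+\frac1{2k}\Big(D^2\Theta[X,X]+\mathbb E\big[D^3\Theta[X,X',X']\mid X\big]\Big).$$
Taking variances gives
$$k^2\zeta_{1,k}=\sigma_c^2+\frac1k\,\mathbb E\Big[\psi\,\big(D^2\Theta[X,X]+D^3\Theta[X,X',X']\big)\Big]+O(k^{-3/2}).$$

The function $\psi$ is the score of a segment under $P_\tau$ at $\tau=0$. The mean and covariance of $Y$ therefore have derivatives $\mathbb E[\psi X]$ and $\mathbb E[\psi X\otimes X]$. Differentiation is valid because, given $L$, the derivatives are bounded by a polynomial in $L$. Differentiating $b_1$ in (6) now identifies the expectation in the last display as twice the derivative of $c^\top b_1(P_\tau)$. For geometric lengths, $b_1(P_\tau)=0$ for all small $\tau$. ∎

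### A.7 Proof of Theorem 6

Let $A=\mathbb Eg(Z)$ and
$$\Xi=f(Z)-g(Z)\theta=\sum_{t<L}\Phi(s_t)\,\delta(s_t,s_{t+1}).$$
The Bellman equation gives $\mathbb E\,\Xi=0$. Expanding the matrix inverse in (6) gives $b_1=-A^{-1}\mathbb E[g(Z)A^{-1}\Xi]$.

Choose $v$ with $v^\top\Phi\equiv1$. With the coins $\chi_t$ of Appendix A.3, telescoping gives
$$v^\top g(Z)=\Phi(s_0)^\top+\sum_{t<L}(\chi_t-\gamma)\Phi(s_{t+1})^\top.\tag{17}$$
Hence $v^\top A=\bar\Phi^\top$, and
$$\bar\Phi^\top b_1=-\mathbb E\big[v^\top g(Z)\,A^{-1}\Xi\big].$$
The increments in (17) occur at the initial state and at the coins, while those of $\Xi$ occur at the transitions. The two martingales are therefore orthogonal, and $\bar\Phi^\top b_1=0$. The expansion in Appendix A.1 gives the first claim. The proof of (3) for buffers of type (I) uses only that expansion and finite moments, so it gives the second. ∎
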